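\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,microtype}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\R}{\mathcal R}
\newcommand{\M}{\mathcal M}
\newcommand{\W}{\mathcal W}
\title{Budgeted Proper Loss Design at Every Regret Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A training loss that serves several decision makers can be judged by the decision regret it certifies. For finitely many bounded threshold densities, Sharma found the proper loss of given floor and mass that has the smallest linear regret multiplier. We solve this design problem for arbitrary families of threshold laws, atoms included, and arbitrary concave regret bounds. A martingale recursion decides exactly which bounds are attainable and gives a minimax loss at each level of surrogate regret. The optimal multiplier is the limiting slope at level zero. A formula over interval partitions gives an explicit loss that is within a factor of three and is exact for linear bounds. We also determine the cost of not knowing the level. If the optimal multiplier times the mass is at most $\kappa$, the multiplier-optimal loss can miss the best guarantee by a factor of $\kappa$, whereas a mixture of level-optimal losses is within $1+\ln\kappa$ at all relevant levels at once. Both factors are sharp, even for finite families of bounded densities.
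\end{abstract}

\section{Introduction}
When one probability forecast feeds many decisions, each user compares it with a threshold set by that user's error costs. Training controls only the regret of a single loss. The designer must therefore choose the loss so that a small training regret forces a small decision regret for every user.

Sharma \cite{sharma} posed this choice as a budgeted problem, with a floor $m$ on the loss weight and a fixed total mass $T$. For bounded threshold densities $f_1,\ldots,f_K$, the smallest multiplier $c_*$ from training regret to decision regret is attained by the \emph{envelope loss}, with weight $\max\{m,\max_kf_k/c_*\}$. That theorem leaves two gaps. It excludes atoms and infinite families, where a finite multiplier may not exist. It also optimizes a constant determined by infinitesimal prediction errors, although a fitted model has positive regret. The budget may then be spent on distinctions that are irrelevant at the accuracy actually reached.

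We close both gaps. For any family of laws and any prescribed concave bounds, one recursion computes the least mass needed and a loss that uses it (Theorem~\ref{thm:exact}). This gives the exact minimax guarantee at each training regret $\varepsilon$. Replacing the pointwise maximum of densities by a maximum over interval partitions gives an explicit design within a factor of three (Theorem~\ref{thm:partition}). Its linear case loses nothing and contains Sharma's theorem.

The best loss depends on $\varepsilon$, which is seldom known before training. Theorem~\ref{thm:adapt} describes, by one integral inequality, exactly how well a single loss can follow the level-by-level optimum. With $\kappa=Tc_*$, it reduces the worst-case approximation factor from $\kappa$ for the envelope loss to $1+\ln\kappa$, and no design rule does better. Up to an arbitrarily small error, this improvement already holds within the families and integrable weights of \cite{sharma}.

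\section{Setting and relation to existing work}
Let $Y\in\{0,1\}$ have conditional probability $\eta=\Pr(Y=1\mid X)$, and let $q=q(X)\in[0,1]$ be a prediction. A user with threshold $t$ acts when $q\geq t$, paying $t$ for a false positive and $1-t$ for a false negative. Let $\M$ be any nonempty set of Borel probability measures on $(0,1)$. The conditional decision regret under $\mu\in\M$ is
\begin{equation}\label{eq:decision}
 D_\mu(\eta,q)=\int\bigl[(\eta-t)_+\1\{q<t\}+(t-\eta)_+\1\{q\geq t\}\bigr]\,\mu(dt).
\end{equation}
An \emph{instance} is a joint law of $(\eta,q)$. Every law on $[0,1]^2$ occurs, by taking $X=(\eta,q)$. Put $\R_\mu=\E D_\mu(\eta,q)$ and $\R_\M=\sup_{\mu\in\M}\R_\mu$. Intervals $I$ have the form $(a,b]$ with $0\leq a<b\leq1$, and $M(I)=\sup_{\mu\in\M}\mu(I)$.

\paragraph{Proper loss representation.}
For a nondecreasing $W:[0,1]\to\mathbb R$, write $W(I)=W(b)-W(a)$ and
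\begin{equation}\label{eq:loss}
 D_W(\eta,q)=\int_q^\eta\bigl(W(s)-W(q)\bigr)\,ds,
 \qquad \ell_W(y,q)=D_W(y,q).
\end{equation}
These are the bounded proper losses that vanish at perfect predictions \cite{savage,schervish}, and we also call $W$ a loss. Adding a constant to $W$ changes nothing. Under the normalization $\int_0^1W=0$, the Bayes risk is $H_W(p)=-\int_0^pW\geq0$, and the conditional regret is
\begin{equation}\label{eq:bregman}
 D_W(\eta,q)=H_W(q)-H_W(\eta)-(\eta-q)W(q).
\end{equation}
Put $\R_W=\E D_W(\eta,q)$. An integrable weight $w$ corresponds to $W(q)=\int_0^qw$. We identify a measure with its distribution function, for which \eqref{eq:loss} agrees with \eqref{eq:decision}.

The \emph{test instance} of $I=(a,b]$ chooses $(\eta,q)$ uniformly from the two pairs $(a,b)$ and $(b,a)$. By \eqref{eq:loss}, it has
\begin{equation}\label{eq:test}
 \R_W=\tfrac12|I|\,W(I),\qquad \R_\M=\tfrac12|I|\,M(I).
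\end{equation}

\paragraph{Prior work and scope of the contribution.}
The closest work is \cite{sharma}, from which we take the decision model and the floor-and-mass constraint. Buja, Stuetzle, and Shen \cite{buja} earlier tailored proper losses to a threshold. For a \emph{given} loss, sharp nonlinear bounds and their derivation by convexification are standard \cite{bartlett,steinwart,reid}. Bao \cite{bao} and Bao and Takatsu \cite{baotakatsu} bound the estimation error through moduli of convexity, with a square-root barrier for a broad class of losses. Linear bounds for one discrete target are known for polyhedral surrogates \cite{frongillo} and for suitable smooth ones \cite{cao}. Li et al.\ \cite{li} and Chen and Yu \cite{chen} optimize bounded scoring rules for a different objective, the reward for acquiring information.

Two devices below are borrowed. Building an extremal concave function from a supremum over martingales follows Pisier \cite{pisier} and Burkholder \cite{burkholder}. The telescoping allocation behind the factor $1+\ln\kappa$ is familiar from online booking \cite{ball}. Our contribution is the resulting solution of the loss-design problem, the partition formula, and the threshold families that show the adaptation bound to be exact.

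\section{A sharp regret profile}
Fix $m\geq0$ and $B>0$, let $T=m+B$, and call a loss \emph{feasible} if it lies in
\[
 \W=\{W:\ W(I)\geq m|I|\text{ for all }I,\quad W(1)-W(0)=T\}.
\]
The absolutely continuous members of $\W$ form the class used in \cite{sharma}. Every member is strictly proper when $m>0$. For $\varepsilon>0$, the guarantee of $W$ and the best possible guarantee are
\[
 \Psi_W(\varepsilon)=\sup\{\R_\M:\R_W\leq\varepsilon\},
 \qquad \Psi_*(\varepsilon)=\inf_{W\in\W}\Psi_W(\varepsilon),
\]
with the supremum taken over instances. Their scale-free versions are
\[
 A_W(\varepsilon)=T\Psi_W(\varepsilon)/\varepsilon,\qquad A_*(\varepsilon)=T\Psi_*(\varepsilon)/\varepsilon .
\]
The relevant levels are $\varepsilon\leq T/2$, because the constant prediction $1/2$ already has $\R_W\leq T/2$. Say that $W$ has multiplier $c$ if $\R_\M\leq c\R_W$ on all instances. Let $c_*\leq\infty$ be the infimum of the multipliers of feasible losses.

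\begin{proposition}[Regret profiles]\label{prop:profile}
For every $W\in\W$, every $\varepsilon>0$, and every instance,
\begin{equation}\label{eq:dilute}
 \R_\M\leq\Psi_W(\varepsilon)\max\{1,\R_W/\varepsilon\}.
\end{equation}
The functions $A_W$ and $A_*$ are continuous and nonincreasing, and they are at least one on $(0,T/2]$. Every sequence in $\W$ has a subsequence $W_n$ and a limit $W\in\W$ with $\Psi_W\leq\liminf_n\Psi_{W_n}$ pointwise. In particular, $\Psi_*(\varepsilon)$ is attained. Finally, $A_*(\varepsilon)\uparrow Tc_*$ as $\varepsilon\downarrow0$, and $c_*$ is attained when finite.
\end{proposition}
\begin{proof}
If $\R_W>\varepsilon$, keep the instance with probability $\varepsilon/\R_W$ and otherwise set $q=\eta$. All regrets are multiplied by $\varepsilon/\R_W$, which proves \eqref{eq:dilute}. Hence $\Psi_W(\varepsilon)\leq\Psi_W(\varepsilon')\leq(\varepsilon'/\varepsilon)\Psi_W(\varepsilon)$ for $\varepsilon'\geq\varepsilon$, and likewise for $\Psi_*$. This gives continuity and monotonicity. The test instance of $(0,1]$ has $\R_\M=1/2$ and $\R_W=T/2$, so \eqref{eq:dilute} gives $A_W\geq1$ on $(0,T/2]$.

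Normalized feasible losses are monotone and bounded by $T$. Helly's selection theorem gives a subsequence converging at every point of $[0,1]$, and the limit $W$ is feasible. By bounded convergence, $\R_{W_n}\to\R_W$ on every instance. Passing to the limit in \eqref{eq:dilute} gives $\Psi_W\leq\liminf_n\Psi_{W_n}$.

Clearly $c=\sup_\varepsilon\Psi_*(\varepsilon)/\varepsilon\leq c_*$. If $c<\infty$, a loss $W_\varepsilon$ optimal at level $\varepsilon$ satisfies $\R_\M\leq c\max\{\varepsilon,\R_{W_\varepsilon}\}$. A subsequential limit as $\varepsilon\downarrow0$ has multiplier $c$.
\end{proof}

Thus $c_*$ records only the slope of $\Psi_*$ at the origin. The next section determines the whole curve.

\section{The least loss for a prescribed bound}
A \emph{bound} is a continuous nondecreasing $\phi:[0,\infty)\to[0,\infty)$ such that $\phi(x)/x$ is nonincreasing for $x>0$. The last condition is automatic for concave $\phi$. Its inverse is $\psi(y)=\inf\{x\geq0:\phi(x)\geq y\}$, with $\inf\emptyset=\infty$. Then $y\leq\phi(x)$ holds exactly when $\psi(y)\leq x$.

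Let each law $\mu$ have its own concave bound $\phi_\mu$. A loss \emph{meets the bounds} if $\R_\mu\leq\phi_\mu(\R_W)$ for all $\mu\in\M$ and all instances. Define
\[
 g(\eta,q)=\sup_{\mu\in\M}\psi_\mu\bigl(D_\mu(\eta,q)\bigr).
\]
For $0\leq a<p<b\leq1$, let $Z$ be the random variable on $\{a,b\}$ with mean $p$. Starting from $H_0=0$ and keeping $H_n(0)=H_n(1)=0$, set
\begin{equation}\label{eq:recursion}
 H_{n+1}(p)=\sup_{a<p<b}\Bigl[\max\bigl\{\E g(Z,p),\tfrac m2\operatorname{Var}Z\bigr\}+\E H_n(Z)\Bigr].
\end{equation}
This is the largest expected reward of an $n$-step martingale with binary splits started at $p$. By induction $H_n$ increases with $n$. Let $H=\lim_nH_n\leq\infty$ and
\begin{equation}\label{eq:mass}
 N=\sup_{\eta>0}\frac{H(\eta)+g(\eta,0)}{\eta}+\sup_{\eta<1}\frac{H(\eta)+g(\eta,1)}{1-\eta}.
\end{equation}

\begin{theorem}[Exact design]\label{thm:exact}
Every loss that satisfies the floor and meets the bounds has Bayes risk at least $H$ everywhere and mass at least $N$. If $N<\infty$, both minima are attained by
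\begin{equation}\label{eq:least}
 \boxed{\ W_g(q)=\inf_{\eta>q}\frac{H(q)-H(\eta)-g(\eta,q)}{\eta-q}\ \ (q<1),\qquad
 W_g(1)=\sup_{\eta<1}\frac{H(\eta)+g(\eta,1)}{1-\eta}.\ }
\end{equation}
Hence a feasible loss meets the bounds if and only if $N\leq T$, in which case $W_g(q)+(T-N)q$ does.

Moreover, $\Psi_*(\varepsilon)$ is the least $r$ such that $N\leq T$ for some bounds $\phi_\mu(x)=r+c_\mu(x-\varepsilon)$ with $c_\mu\in[0,r/\varepsilon]$. The corresponding feasible loss is optimal at level $\varepsilon$.
\end{theorem}
\begin{proof}
A loss meets the bounds exactly when $D_W\geq g$ pointwise. One-point instances give necessity, and Jensen's inequality gives sufficiency.

Let $W$ satisfy the floor and $D_W\geq g$. The floor gives $D_W(\eta,q)\geq\frac m2(\eta-q)^2$. By \eqref{eq:bregman},
\[
 H_W(p)-\E H_W(Z)=\E D_W(Z,p)\geq\max\bigl\{\E g(Z,p),\tfrac m2\operatorname{Var}Z\bigr\}.
\]
Since $H_W\geq0$, induction yields $H_W\geq H_n$, and so $H_W\geq H$. Taking $q=0$ and $q=1$ in \eqref{eq:bregman} now gives
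\[
 -\eta W(0)\geq H(\eta)+g(\eta,0),\qquad (1-\eta)W(1)\geq H(\eta)+g(\eta,1).
\]
Therefore $W(1)-W(0)\geq N$.

Suppose $N<\infty$. Then $0\leq H(p)\leq N\min\{p,1-p\}$. Letting $n\to\infty$ in \eqref{eq:recursion} shows that, for all $a<p<b$,
\begin{equation}\label{eq:bellman}
 H(p)-\E H(Z)\geq\max\bigl\{\E g(Z,p),\tfrac m2\operatorname{Var}Z\bigr\}.
\end{equation}
The variance term says that $H(p)+mp^2/2$ is concave. Thus $H$ is concave and, by the preceding estimate, Lipschitz. The other term, at $p=q$, rearranges to
\[
 \frac{H(a)+g(a,q)-H(q)}{q-a}\leq\frac{H(q)-H(b)-g(b,q)}{b-q}\qquad(a<q<b).
\]
So $W_g(q)$ is finite and lies between the two sides for every such $a$ and $b$. Together with the definitions of $W_g(0)$ and $W_g(1)$, and with $g(q,q)=0$, this proves
\begin{equation}\label{eq:support}
 H(q)-H(\eta)-(\eta-q)W_g(q)\geq g(\eta,q)\geq0\qquad(\eta,q\in[0,1]).
\end{equation}
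In particular, $-W_g(q)$ is a supergradient of $H$ at $q$. For $q<q'$, concavity of $H(p)+mp^2/2$ then gives
\[
 W_g(q')-W_g(q)\geq H'_+(q)-H'_-(q')\geq m(q'-q),
\]
which is the floor. Also $W_g=-H'$ almost everywhere, so $\int_0^1W_g=0$ and $H_{W_g}=H$. Now \eqref{eq:support} reads $D_{W_g}\geq g$, and \eqref{eq:least} gives $W_g(1)-W_g(0)=N$. If $N\leq T$, adding $(T-N)q$ restores the mass and only increases the regret.

For the last statement, a feasible loss meeting the affine bounds has $\Psi_W(\varepsilon)\leq r$. Conversely, let $W$ attain $r=\Psi_*(\varepsilon)$. For each $\mu$, the function $x\mapsto\sup\{\R_\mu:\R_W\leq x\}$ is nonnegative and nondecreasing, and it is concave because instances can be mixed. Its value at $\varepsilon$ is at most $r$. A supergradient $c_\mu\geq0$ there gives $\R_\mu\leq r+c_\mu(\R_W-\varepsilon)$. Evaluating at $x=0$ gives $c_\mu\leq r/\varepsilon$. Thus $W$ meets these bounds, and $N\leq T$.
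\end{proof}

\section{The partition envelope loss}
The recursion is exact but implicit. An explicit design follows from enforcing a common bound $\phi$, not necessarily concave, on test instances only. Define
\begin{equation}\label{eq:partition}
 \boxed{\quad v(I)=\max\Bigl\{m|I|,\ \frac{2}{|I|}\,\psi\Bigl(\frac{|I|\,M(I)}2\Bigr)\Bigr\},
 \qquad V(x)=\sup\sum_jv(I_j),\quad}
\end{equation}
where the supremum is over finite partitions of $(0,x]$ into intervals, and $V(0)=0$. When $V(1)\leq T$, call $W(q)=V(q)+(T-V(1))q$ the \emph{partition envelope loss}.

\begin{theorem}[Explicit design]\label{thm:partition}
If some feasible loss satisfies $\R_\M\leq\phi(\R_W)$ on all instances, then $V(1)\leq T$. If $V(1)\leq T$, the partition envelope loss is feasible and satisfies $\R_\M\leq3\phi(\R_W)$ on all instances. For $\phi(x)=Cx^\alpha$ with $C>0$ and $0<\alpha\leq1$, the factor $3$ can be replaced by $2^{1-\alpha}\alpha^{-\alpha}$, which equals one for a linear bound.
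\end{theorem}
\begin{proof}
By \eqref{eq:test} and the floor, a feasible loss satisfying the bound has $W(I)\geq v(I)$ for every $I$. Summing over a partition gives $V(1)\leq T$.

Conversely, appending $(a,b]$ to a partition of $(0,a]$ shows that $V(b)-V(a)\geq v((a,b])$. So the partition envelope loss is feasible and has $W(I)\geq v(I)$ for every $I$.

Put $\theta(y)=\psi(y)/y$ and $\theta(0)=0$. For $0<s<1$ we have $\phi(sx)\geq s\phi(x)$, hence $\psi(sy)\leq s\psi(y)$. Thus $\theta$ is nondecreasing, and $\Theta(y)=\int_0^y\theta(z/2)\,dz$ is convex.

Fix $\mu$ and $\eta\neq q$. For $0<s\leq|\eta-q|$, let $I_s$ be the interval of length $s$ that extends from $q$ toward $\eta$. Put $u(s)=\mu(I_s)$ and $z(s)=\int_0^su$. By \eqref{eq:loss},
\[
 D_\mu(\eta,q)=z(|\eta-q|),\qquad D_W(\eta,q)=\int_0^{|\eta-q|}W(I_s)\,ds.
\]
Since $u$ is nondecreasing, $z(s)\leq su(s)$. Therefore
\begin{equation}\label{eq:key}
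 W(I_s)\geq u(s)\,\theta\bigl(su(s)/2\bigr)\geq u(s)\,\theta\bigl(z(s)/2\bigr).
\end{equation}
Integration and the substitution $z=z(s)$ give $D_W\geq\Theta(D_\mu)$. By Jensen's inequality, $\R_W\geq\Theta(\R_\mu)$. Finally,
\[
 \Theta(y)\geq\int_{2y/3}^y\theta(z/2)\,dz\geq\frac y3\,\theta(y/3)=\psi(y/3),
\]
so $\R_\mu\leq3\phi(\R_W)$. For $\phi(x)=Cx^\alpha$ one has $\Theta(y)=2\alpha\bigl(y/(2C)\bigr)^{1/\alpha}$, and inverting it gives the stated factor.
\end{proof}

\paragraph{The linear case.}
For $\phi(x)=cx$ we get $v(I)=\max\{m|I|,M(I)/c\}$. For every family, a multiplier $c$ is therefore attainable exactly when $V(1)\leq T$. Suppose the family consists of finitely many densities with maximum $F$. Then $v(I)\leq\int_I\max\{m,F/c\}$. On the other hand, any $W$ with $W(I)\geq v(I)$ for all $I$ has $W'\geq\max\{m,F/c\}$ almost everywhere, by Lebesgue differentiation. Hence $V(x)=\int_0^x\max\{m,F/c\}$, and at $c=c_*$ this weight exhausts the mass. We recover Sharma's envelope loss, together with its uniqueness in the larger class $\W$.

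\paragraph{A prescribed level.}
Take $\phi(x)=r\max\{1,x/\varepsilon\}$. Then
\[
 v(I)=\max\Bigl\{m|I|,\ \frac{\varepsilon}{r}M(I)\,\1\{|I|\,M(I)>2r\}\Bigr\}.
\]
Intervals whose test instance has decision regret at most $r$ now ask for nothing beyond the floor. Let $r_\varepsilon$ be the infimum of the $r>0$ for which $V(1)\leq T$. By \eqref{eq:dilute} and Theorem~\ref{thm:partition},
\begin{equation}\label{eq:three}
 r_\varepsilon\leq\Psi_*(\varepsilon)\leq3r_\varepsilon .
\end{equation}

\paragraph{Closed-form examples.}
Let $\M$ consist of the point masses at the points of a set $S\subset(0,1)$. Let $P(r)$ be the largest number of disjoint intervals longer than $2r$ that meet $S$. For the preceding bound,
\[
 \varepsilon P(r)/r\leq V(1)\leq m+\varepsilon P(r)/r.
\]
If $P(r)\asymp r^{-d}$ as $r\downarrow0$, then \eqref{eq:three} gives $\Psi_*(\varepsilon)\asymp\varepsilon^{1/(1+d)}$. The rate runs from linear for a finite set to a square root for an interval.

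For $S=(0,1)$ and $\phi(x)=C\sqrt x$, the condition $V(1)\leq T$ means $C\geq(2T)^{-1/2}$. Meeting the bound itself requires $T=D_W(1,0)+D_W(0,1)\geq2/C^2$. The factor $2$ that Theorem~\ref{thm:partition} gives at $\alpha=1/2$ is therefore sharp.

For the middle-thirds Cantor set without $0$ and $1$, we have $d=\ln2/\ln3$. No single loss has $\Psi_W(\varepsilon)=O(\varepsilon^{1/(1+d)})$. Indeed, for such a power bound, $v(I)$ is at least a constant times $|I|^d$ whenever $I$ meets $S$. Each removed middle third, taken with its right endpoint, meets $S$. Each generation of these disjoint intervals contributes $1/2$ to $\sum|I|^d$, so $V(1)=\infty$. Here the optimal rate requires a loss that changes with the level.

\section{Unknown regret levels and limits}
We now ask how closely one loss can follow $\Psi_*$. Recall that $1\leq A_*(\varepsilon)\leq Tc_*$ on $(0,T/2]$.

\begin{theorem}[Exact cost of adaptation]\label{thm:adapt}
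Let $1\leq\kappa\leq\infty$, and let $G:[1,\kappa]\cap\mathbb R\to(0,\infty)$ be continuous and nondecreasing. For every $m\geq0$ and $B>0$, the following are equivalent.
\begin{enumerate}
\item[(i)] Every family with $Tc_*\leq\kappa$ has a feasible loss with $A_W(\varepsilon)\leq G(A_*(\varepsilon))$ for all $\varepsilon\in(0,T/2]$.
\item[(ii)] The same holds for every finite family of bounded densities with $Tc_*\leq\kappa$.
\item[(iii)] $\displaystyle\frac1{G(1)}+\int_1^\kappa\frac{dx}{G(x)}\leq1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Dividing $W$, $m$, $B$, and $\varepsilon$ by $T$, we may assume $T=1$. Clearly (i) implies (ii).

\emph{(iii) implies (i).} Monotonicity gives $x/G(x)\leq1/G(1)+\int_1^xds/G(s)\leq1$, so $G(x)\geq x$. First fix finitely many levels $\varepsilon_1<\cdots<\varepsilon_n\leq1/2$. Let $W_j$ be optimal at $\varepsilon_j$, and put $x_j=A_*(\varepsilon_j)$, so that $x_1\geq\cdots\geq x_n\geq1$. Define nonnegative weights
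\begin{equation}\label{eq:mixture}
 \pi_1=\frac{x_1}{G(x_1)},\qquad \pi_j=x_j\Bigl(\frac1{G(x_j)}-\frac1{G(x_{j-1})}\Bigr)\quad(j\geq2).
\end{equation}
Summation by parts gives
\[
 \sum_j\pi_j=\frac{x_n}{G(x_n)}+\sum_{j<n}\frac{x_j-x_{j+1}}{G(x_j)}\leq\frac1{G(1)}+\int_1^{x_1}\frac{dx}{G(x)}\leq1.
\]
Hence $W=\sum_j\pi_jW_j+(1-\sum_j\pi_j)W_1$ is feasible.

Consider an instance with $\R_\M>G(x_j)\varepsilon_j$. For each $i\leq j$ we have $\R_\M>\Psi_*(\varepsilon_j)\geq\Psi_{W_i}(\varepsilon_i)$, so \eqref{eq:dilute} forces $\R_{W_i}\geq\R_\M/x_i$. Therefore
\[
 \R_W\geq\R_\M\sum_{i\leq j}\frac{\pi_i}{x_i}=\frac{\R_\M}{G(x_j)}>\varepsilon_j.
\]
This proves $A_W(\varepsilon_j)\leq G(x_j)$ for every $j$. Apply the construction to finite sets increasing to the rationals in $(0,1/2]$, and take a subsequential limit using Proposition~\ref{prop:profile}. The limit satisfies the inequality at all rational levels, and hence at all levels by continuity.

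\emph{(ii) implies (iii).} If $\kappa=1$, the family containing only the uniform law has $A_*=1$, which forces $G(1)\geq1$. Otherwise fix $n\geq1$, $0<\gamma\leq1$, and $0<h<1/2$. Put $t_j=\frac12-h^{j+1}$ and
\[
 I_0=(\tfrac12,\tfrac12+h],\qquad I_j=(t_j,t_{j+1}]\quad(1\leq j\leq n).
\]
These intervals are disjoint, their total length is at most $2h$, and $|I_j|\geq h^{j+1}/2$. Let $U_j$ be the uniform law on $I_j$, and let $\lambda$ be Lebesgue measure on $(0,1)$. The family consists of
\begin{equation}\label{eq:hard}
 \mu_0=m\lambda+BU_0,\qquad \mu_j=m\lambda+B(1-\gamma)U_0+B\gamma U_j\quad(1\leq j\leq n).
\end{equation}
All these laws have bounded densities. Each is dominated by $1+n\gamma$ times the feasible measure $m\lambda+B(U_0+\gamma\sum_{j\geq1}U_j)/(1+n\gamma)$. Thus $c_*\leq1+n\gamma$.

For $0\leq j\leq n$, put $\varepsilon_j=h^{j+3/2}$ and $y_j=1+(j+2)\gamma$. At level $\varepsilon_j$, two atoms can stand in for all the $U_i$ with $i>j$. For $t\in(t_{j+1},\frac12]$, the cases $q<t$ and $q\geq t$ in \eqref{eq:decision} give
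\[
 D_{\delta_t}\leq D_{\delta_{1/2}}+D_{\delta_{t_{j+1}}}+h^{j+2}.
\]
Consequently the feasible loss
\[
 \widetilde W_j=m\lambda+\frac B{y_j}\Bigl(U_0+\gamma\sum_{i=1}^jU_i+\gamma\delta_{t_{j+1}}+\gamma\delta_{1/2}\Bigr)
\]
satisfies $\R_\M\leq y_j\R_{\widetilde W_j}+h^{j+2}$. It follows that
\begin{equation}\label{eq:oracle}
 A_*(\varepsilon_j)\leq y_j+\sqrt h.
\end{equation}

Now let $W$ be feasible, and suppose that $A_W(\varepsilon_j)\leq a_j<B\gamma/(4\sqrt h)$ for $0\leq j\leq n$. The test instance of $I_j$ has $\R_\M\geq B\gamma h^{j+1}/4>\Psi_W(\varepsilon_j)$. By \eqref{eq:dilute} and \eqref{eq:test}, $W(I_j)\geq M(I_j)/a_j$. Here $M(I_0)\geq B$, and $M(I_j)\geq B\gamma$ for $j\geq1$. The floor outside these intervals gives $\sum_jW(I_j)\leq B+2mh$. Therefore
\begin{equation}\label{eq:budget}
 \frac1{a_0}+\gamma\sum_{j=1}^n\frac1{a_j}\leq1+\frac{2mh}B.
\end{equation}
Choose a finite $\kappa'\in(1,\kappa]$, and set $\gamma=(\kappa'-1)/n$ with $n$ large. By (ii) and \eqref{eq:oracle}, inequality \eqref{eq:budget} holds for all small $h$ with $a_j=G(\min\{\kappa,y_j+\sqrt h\})$. Let $h\downarrow0$ and then $n\to\infty$. The Riemann sums converge and give $1/G(1)+\int_1^{\kappa'}dx/G(x)\leq1$. Letting $\kappa'\uparrow\kappa$ proves (iii).
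\end{proof}

Define the approximation factor of a loss by
\[
 \rho(W)=\sup_{0<\varepsilon\leq T/2}\Psi_W(\varepsilon)/\Psi_*(\varepsilon).
\]
Let $W_{\rm env}$ be a feasible loss with multiplier $c_*$. For finitely many densities, it is the envelope loss.

\begin{corollary}[A logarithmic approximation factor]\label{cor:log}
For $1\leq\kappa<\infty$,
\[
 \sup_{\M:\,Tc_*\leq\kappa}\ \inf_{W\in\W}\rho(W)=1+\ln\kappa,
 \qquad \sup_{\M:\,Tc_*\leq\kappa}\rho(W_{\rm env})=\kappa.
\]
Both values are unchanged if $\M$ is restricted to finite families of bounded densities. Over all families of $K\geq2$ laws, the supremum of $\inf_W\rho(W)$ lies between $\ln((K+3)/3)$ and $1+\ln(KT/B)$.
\end{corollary}
\begin{proof}
For $G(x)=\rho x$, condition (iii) reads $\rho\geq1+\ln\kappa$. This proves the first equality.

Since $A_{W_{\rm env}}\leq\kappa$ and $A_*\geq1$, we have $\rho(W_{\rm env})\leq\kappa$, which settles $\kappa=1$. For $\kappa>1$, normalize $T=1$ and use \eqref{eq:hard} with $n\gamma=\kappa-1$. Apply \eqref{eq:budget} with $a_0=A_{W_{\rm env}}(\varepsilon_0)$ and $a_j=\kappa$ for $j\geq1$. It gives $1/a_0\leq1/\kappa+2mh/B$. By \eqref{eq:oracle}, $\rho(W_{\rm env})\geq a_0/(1+2\gamma+\sqrt h)$. This tends to $\kappa$ as $h\downarrow0$ and then $n\to\infty$.

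For $K$ laws, the loss $m\lambda+(B/K)\sum_k\mu_k$ shows that $c_*\leq K/B$, which gives the upper bound. For the lower bound, let $\rho$ exceed the supremum. Use \eqref{eq:hard} with $\gamma=1$ and $n=K-1$, and take $a_j=\rho(j+3+\sqrt h)$ in \eqref{eq:budget}. Letting $h\downarrow0$ gives $\rho\geq\sum_{j=0}^{K-1}1/(j+3)\geq\ln((K+3)/3)$.
\end{proof}

Theorem~\ref{thm:adapt} also covers families with no finite multiplier. The function $G(x)=2x\ln^2(ex)$ satisfies (iii) with $\kappa=\infty$, whereas no constant multiple of $x\ln(ex)$ does.

The optimal losses may have jumps. The next result shows that the improvement does not depend on them.

\begin{proposition}[Integrable weights suffice]\label{prop:weights}
Let $\M$ be a finite family of densities bounded by $L$, and let $\beta>0$. The infimum defining $\Psi_*(\varepsilon)$ is unchanged when restricted to losses with bounded weights. Some feasible loss with a bounded weight has $\rho(W)\leq(1+\beta)^2(1+\ln(Tc_*))$.
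\end{proposition}
\begin{proof}
Let $W\in\W$ and $0<h<1$. Let $U$ be uniform on $[0,1]$ and independent of the instance, and write $x_U=(1-h)x+hU$. The function $q\mapsto\E W(q_U)+mhq$ is Lipschitz and satisfies the floor. Its mass is at most $T$, since $W(1_U)-W(0_U)\leq T-mh$. Add a nonnegative multiple of $q$ to obtain $W^h\in\W$. A change of variables in \eqref{eq:loss} gives $D_{W^h}(\eta,q)\geq\E D_W(\eta_U,q_U)$. Each $D_\mu$ is $1$-Lipschitz in $\eta$ and $L$-Lipschitz in $q$. Comparing an instance with its perturbation $(\eta_U,q_U)$ therefore gives $\Psi_{W^h}\leq\Psi_W+(L+1)h$. This proves the first claim.

Put $\kappa=Tc_*$ and $\rho=1+\ln\kappa$. Choose $\varepsilon_1<\cdots<\varepsilon_n=T/2$ with $\varepsilon_{j+1}\leq(1+\beta)\varepsilon_j$ and $A_*(\varepsilon_1)\geq\kappa/(1+\beta)$. Choose losses $W_j$ with bounded weights and $\Psi_{W_j}(\varepsilon_j)\leq(1+\beta)\Psi_*(\varepsilon_j)$, taking $W_1=W_{\rm env}$. Mix them with the weights \eqref{eq:mixture} for $G(x)=\rho x$. The argument following \eqref{eq:mixture}, with the factor $1+\beta$ carried along, gives $\Psi_W(\varepsilon_j)\leq(1+\beta)\rho\Psi_*(\varepsilon_j)$. For $\varepsilon_j\leq\varepsilon\leq\varepsilon_{j+1}$, use $\Psi_W(\varepsilon)\leq(1+\beta)\Psi_W(\varepsilon_j)$ and $\Psi_*(\varepsilon_j)\leq\Psi_*(\varepsilon)$. For $\varepsilon<\varepsilon_1$, the weight $\pi_1=1/\rho$ on $W_{\rm env}$ gives $A_W(\varepsilon)\leq\rho\kappa\leq(1+\beta)\rho A_*(\varepsilon)$.
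\end{proof}

\section{Implementation}
On the grid $e_j=j/J$, the partition envelope is a longest-path computation:
\[
 V_0=0,\qquad V_j=\max_{i<j}\bigl\{V_i+v((e_i,e_j])\bigr\}.
\]
Given $K$ distribution functions on the grid, it takes $O(KJ^2)$ operations and $O(J^2)$ evaluations of $\psi$. Since $V_J\leq V(1)$, the outcome $V_J>T$ certifies that the bound is unattainable. Otherwise, interpolate linearly and spread the unused mass uniformly. The result is a feasible histogram weight, which can be evaluated by the prefix integrals of \cite{sharma}.

For densities bounded by $L$, this loss satisfies $\R_\M\leq3\phi(\R_W)+2L/J$. To see this, replace $u$ in the proof of Theorem~\ref{thm:partition} by $\tilde u=(u-2L/J)_+$, which is nondecreasing and vanishes for $s\leq2/J$. When $\tilde u(s)>0$, the interval $I_s$ contains a grid interval $I$ with $|I|\geq s-2/J$ and $M(I)\geq\tilde u(s)$. Hence $|I|\,M(I)\geq\tilde z(s)=\int_0^s\tilde u$, and $W(I_s)\geq\tilde u(s)\theta(\tilde z(s)/2)$ replaces \eqref{eq:key}. The rest of the proof applies, with $\tilde z(|\eta-q|)\geq D_\mu(\eta,q)-2L/J$.

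\section{Discussion}
The envelope loss is the zero-regret end of a family of optimal designs. At a positive level, the budget should go to the intervals that can cause a significant decision regret. When the level is unknown, mixing these designs costs a logarithmic factor, and that cost is unavoidable. For a common bound, the guarantees of Theorems~\ref{thm:exact} and~\ref{thm:partition} come from pointwise inequalities. They therefore also hold when the threshold law is chosen from $\M$ as a measurable function of $X$.

All results concern distribution-free guarantees for bounded proper losses, binary outcomes, and the rule $\1\{q\geq t\}$. They compare losses at equal training regret and do not show that this regret is equally easy to reach under each loss. We report no experiments. Two constants remain undetermined: the best universal factor in Theorem~\ref{thm:partition}, which lies between two and three, and the additive constant in the $\ln K$ law of Corollary~\ref{cor:log}.

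\end{document}
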